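# On skip connections and the ordering of Jacobian spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

MacDonald, Valmadre, Saratchandran and Lucey hypothesised that a skip connection across random layers shifts the singular value distribution of their Jacobian upwards. We determine which rotation-invariant branches have this property in the large-width limit. The shift occurs at every weight variance if and only if the branch spectrum is *outward*, a sign condition on its Hilbert transform. Every other branch violates the hypothesis at all sufficiently large variances. The result is a free-probability counterpart of the Birnbaum–Anderson theorem, with outwardness in place of unimodality. We then apply the criterion in two directions. First, the hypothesis holds for any branch ending in a Gaussian layer, and for two independent copies of any invariant branch in parallel. Second, for an orthogonally initialised branch from $\mathbb R^p$ to $\mathbb R^n$ with $r$ ReLU layers of width $m\ge\max(n,p)$, it holds at every variance exactly when $n+p\le(1+r/2)m$ in the limit. The square two-layer block violates it already at the usual gain $\sqrt2$.

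## 1 Introduction

The speed of gradient descent on a deep network depends on the singular values of its layer Jacobians. MacDonald et al. [18] used this to propose an explanation for the success of skip connections. Their Hypothesis 6.1 says that an isometric skip connection across random, possibly nonlinear layers moves the singular value distribution of the Jacobian upwards. They support it experimentally, allow that it may depend on the initialisation scheme, and leave open its dependence on the weight variance.

Some restriction is needed. If $O$ is a large Haar orthogonal matrix, all its singular values equal $1$, but a third of those of $I+O$ lie below $1$. We therefore ask: **for which branches does a skip connection raise every quantile of the spectrum?** Existing theory falls short of an answer in three ways.

1. *Spectra are computed rather than compared.* Free probability gives implicit equations for residual Jacobians [17, 25], from which an ordering cannot be read off directly.
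2. *The comparison theorems are Gaussian.* The results that order all singular values [2, 19, 22, 23] concern a matrix with independent Gaussian entries of equal variance.
3. *There is no necessary condition.* One therefore cannot tell which architecture choices destroy the effect.

We address these points at large width.

1. We give a necessary and sufficient condition for the hypothesis to hold at every variance (Theorem 5.1). It is linear in the branch spectrum and covers blocks that change dimension. Under it, the block spectrum is monotone in the *entire spectrum* of the skip connection.
2. We parameterise all spectra satisfying the condition. They are closed under free addition and under multiplication by arbitrary independent matrices, and they include the free sum of any spectrum with itself (Section 4).
3. We find the exact width threshold for orthogonally initialised ReLU branches, and give a counterexample at a standard initialisation (Section 6).

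## 2 Background

We first collect the tools needed to state the question precisely. Earlier work is compared in Section 3.

### 2.1 Stochastic order and Stieltjes transforms

A **law** is a compactly supported probability measure on $[0,\infty)$. We write $m_2(\mu)$ for its second moment, and $\mu\preceq\nu$ if $\mu(t,\infty)\le\nu(t,\infty)$ for all $t$. This is our meaning of an upward shift.

Let $\mathbb S=\mathbb C\setminus(-\infty,0]$ and let $\mathbb H$ be the open upper half-plane. A function on $\mathbb S$ is **Stieltjes of mass $M$** if it equals $\int(\lambda+u)^{-1}d\tau(u)$ for a positive measure $\tau$ on $[0,\infty)$ of mass $M<\infty$. We use three classical facts.

- **(S1)** Let $f$ be analytic on $\mathbb S$ and real on $(0,\infty)$, with $\operatorname{Im}f\le0$ on $\mathbb H$ and $\lambda f(\lambda)\to M$ as $\lambda\to i\infty$. Then $f$ is Stieltjes of mass $M$.
- **(S2)** A finite signed measure on $[0,\infty)$ is determined by its transform at large positive $\lambda$.
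- **(S3)** If Stieltjes functions of bounded mass converge at all large positive $\lambda$, the limit agrees there with a Stieltjes function.

For a law $\mu$ and $\lambda\in\mathbb S$, put
$$
\psi_\mu(\lambda)=\int\frac{x^2}{\lambda+x^2}\,d\mu(x),\qquad
L_\mu(\lambda)=\int\log\Big(1+\frac{x^2}{\lambda}\Big)d\mu(x).
$$
Then $\lambda L_\mu'=-\psi_\mu$. Unless $\mu=\delta_0$, the imaginary parts of $\lambda$ and $\psi_\mu(\lambda)$ have opposite signs. By Fubini's theorem,
$$
L_\mu(\lambda)=\int_0^\infty\frac{\mu(\sqrt u,\infty)}{\lambda+u}\,du,
$$
so (S2) gives the following.

**Lemma 2.1.** *One has $\mu\preceq\nu$ if and only if $L_\nu-L_\mu$ is Stieltjes. Its mass is then $m_2(\nu)-m_2(\mu)$.* ∎

### 2.2 Application to residual blocks

All widths tend to infinity proportionally. Jacobians have size $n\times p$, where $n\le p$ and $n/p\to c\in(0,1]$; the case $n>p$ follows by transposition. A random matrix has **limit law** $\mu$ if the empirical distribution of its singular values converges weakly in probability to $\mu$. It is **bi-invariant** if its distribution is unchanged by orthogonal multiplication on either side.

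**Theorem 2.2** ([7, 8]). *Let $A,S$ be independent $n\times p$ matrices with limit laws $\mu,\nu$, one of them bi-invariant. Then $A+S$ has a limit law $\mu\boxplus_c\nu$, the rectangular free convolution. It is the singular value law of the sum of two rectangular operators with laws $\mu,\nu$ whose Hermitisations are free over the block-scalar algebra $\mathbb C^2$.* ∎

**Theorem 2.3** ([4, 11, 13, 20]). *Let $X,Y$ be independent square matrices with limit laws $\mu,\nu\ne\delta_0$, and let $O$ be an independent Haar orthogonal matrix. Then $XOY$ has a limit law $\rho$, determined by $\mu$ and $\nu$, and $\psi_\rho(\mathbb S)\subset\psi_\mu(\mathbb S)$. For small $y>0$,*
$$
\frac{y\,\psi_\rho^{-1}(y)}{1-y}=\frac{y\,\psi_\mu^{-1}(y)}{1-y}\cdot\frac{y\,\psi_\nu^{-1}(y)}{1-y}.\qquad∎
$$

The inclusion is multiplicative subordination, and the identity is multiplicativity of the $S$-transform.

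Consider a block $x\mapsto Sx+g(x)$ at a fixed input $x\neq0$, with $S$ deterministic. Call the branch $g$ **invariant** if its first and last layers are dense, with bi-invariant weight matrices independent of each other and of the remaining parameters. Gaussian and Haar semi-orthogonal weights qualify, and the layers in between are arbitrary.

Theorem 2.2 applies to the Jacobian $A=Jg(x)$ of such a branch. Indeed, let $R$ be the reflection taking $x$ to an independent uniform point of the same norm. Then $AR$ is bi-invariant and differs from $A$ by rank at most one, which does not affect limit laws.

When $n=p$ and $S$ is a multiple of an orthogonal matrix, the condition on the last layer suffices. In that case the singular values of $S+A$ are distributed as those of $OS+A$, and $OS$ is bi-invariant.

Multiplying the last layer by a gain $\gamma$ is equivalent, up to overall scale, to giving the skip connection strength $s=1/\gamma$. For a branch with limit law $\mu$, the hypothesis at gain $1/s$ therefore reads
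$$
\mu\preceq\mu\boxplus_c\delta_s. \tag{$\mathrm H_s$}
$$

## 3 Related works

The scalar model for our question is due to Birnbaum [12] and Anderson [1]: if $X$ is symmetric and unimodal, then $|X+s|$ increases stochastically with $|s|$. Khinchine's theorem parameterises the symmetric unimodal distributions, and Wintner's theorem shows that they are closed under convolution [14]. Theorem 5.1, Proposition 4.2 and Theorem 4.6(1) are free counterparts of these three results. The relevant class turns out to be strictly larger than the unimodal one.

For a matrix with independent Gaussian entries of equal variance, Perlman and Olkin [22] showed that a shift increases the singular values stochastically. Śniady [23] and Banks et al. [2] proved monotonicity in the singular values of the shift, and Matsuda [19] proved a strict version. Hösli, Kim and Lapidoth [16] allow correlated complex Gaussian columns and order the log-determinant. These theorems hold at finite size. Ours is asymptotic, but covers every bi-invariant ensemble with a limit law and includes a converse.

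Free additive convolution preserves the usual stochastic order on $\mathbb R$ [10]. This says nothing about singular values, because distinct symmetric distributions are never comparable in that order. Soong [24] studies higher convex orders by differentiating along mixtures, using a formula of Belinschi and Shlyakhtenko [6]. We use the same interpolation in rectangular form. Rectangular subordination goes back to [3], and our function $D_\mu$ is the $D$-transform of [9] up to a change of variables. The new ingredient is a condition under which the subordination function preserves the half-plane in the *squared* spectral variable.

In deep learning, Jacobian spectra have been computed by free probability for chain networks [21] and residual networks [17, 25]. Zhao, Singh and Lucchi [26] obtain a spectral shift for linear residual networks under an alignment assumption on singular vectors. Our treatment of ReLU masks uses the sign symmetry of Hanin and Nica [15].

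## 4 Formal framework

Fix $c\in(0,1]$ and write
$$
h=\frac{1+c}{2c},\qquad T(w)=(1-w)(1-cw),\qquad D_\mu(\lambda)=\frac{T(\psi_\mu(\lambda))}{\lambda}.
$$
Examples are in Appendix A and proofs are in Appendix B.

**Definition 4.1.** A law $\mu$ is **outward** if $\operatorname{Re}\psi_\mu(\lambda)\le h$ for every $\lambda\in\mathbb S$.

To explain the name, let $A$ have limit law $\mu$, and let $\hat\mu$ be the limiting eigenvalue distribution of $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. Then
$$
z\int\frac{d\hat\mu(x)}{z-x}=1-\frac{\psi_\mu(-z^2)}h,
$$
and the definition asks that this have nonnegative real part. On the real axis, it says that the Hilbert transform of $\hat\mu$ at $t$ has the sign of $t$. In other words, the net repulsion exerted by the eigenvalues always points away from the origin.

Outwardness is preserved by rescaling and by mixtures. The whole class can be written down.

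**Proposition 4.2.** *A law $\mu$ is outward if and only if $D_\mu$ is Stieltjes. The formula*
$$
\psi_\mu(\lambda)=\frac1{2c}\left(1+c-\sqrt{(1-c)^2+4c\int\frac{\lambda}{\lambda+u}\,d\tau(u)}\right) \tag{1}
$$
*defines a bijection from all laws $\tau$ to the outward laws $\mu$.*

There are two simple obstructions.

**Proposition 4.3.** *An outward law has no atom in $(0,\infty)$. If $c=1$, it also satisfies $\int x^{-1}d\mu=\infty$.*

### 4.1 Sums

We use subordination in the following form.

**Lemma 4.4.** *Let $\rho=\mu\boxplus_c\nu$. There are analytic maps $\Omega,\widetilde\Omega:\mathbb S\to\mathbb S$ such that*
$$
D_\rho=D_\mu\circ\Omega=D_\nu\circ\widetilde\Omega,\qquad
\psi_\rho=\psi_\mu\circ\Omega+\psi_\nu\circ\widetilde\Omega. \tag{2}
$$
*Both equal $\lambda+O(1)$ as $|\lambda|\to\infty$ with $\operatorname{Re}\lambda\ge0$, uniformly over laws with bounded second moments.*

In general these maps can send points of $\mathbb H$ across the positive axis. Outwardness of one summand prevents this for the map attached to the *other* summand.

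**Lemma 4.5.** *If $\mu$ is outward then, for every $\nu$, the map $\widetilde\Omega$ preserves $\mathbb H$ and $(0,\infty)$.*

**Theorem 4.6.**

1. *If $\mu$ and $\nu$ are outward, so is $\mu\boxplus_c\nu$.*
2. *For every law $\mu$, the law $\mu\boxplus_c\mu$ is outward.*

The classical analogue of the second statement is false: a sum of two independent random signs is not unimodal.

### 4.2 Products

For products, a single outward factor is enough.

**Proposition 4.7.** *Let $A$ be a bi-invariant $n\times p$ matrix with an outward limit law. Let $B$ be an independent $p\times p$ matrix with any limit law. Then $AB$ has an outward limit law.*

## 5 Main theorem

**Theorem 5.1.** *For any $c\in(0,1]$ and any law $\mu$, the following are equivalent.*

1. *$\mu$ is outward.*
2. *For all laws $\nu_0\preceq\nu_1$, one has $\mu\boxplus_c\nu_0\preceq\mu\boxplus_c\nu_1$.*
3. *$(\mathrm H_s)$ holds for every $s>0$.*
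4. *$(\mathrm H_s)$ holds along some sequence $s\downarrow0$.*

*Idea of proof.* A weak skip connection changes $L_\mu$ by $s^2D_\mu+O(s^4)$. By Lemma 2.1, an upward shift then forces $D_\mu$ to be Stieltjes, which is outwardness.

For the converse, interpolate by $\nu_t=(1-t)\nu_0+t\nu_1$. One finds
$$
\partial_tL_{\mu\boxplus_c\nu_t}=(L_{\nu_1}-L_{\nu_0})\circ\widetilde\Omega_t .
$$
The outer function is Stieltjes by Lemma 2.1, and the inner one preserves $\mathbb H$ by Lemma 4.5. The composite is therefore Stieltjes, so spectral mass moves only upwards as $t$ increases.

The theorem gives a dichotomy in the weight variance. An outward branch satisfies the hypothesis at every gain. Any other branch violates it at *all* sufficiently large gains. Small gains are harmless in either case: if $\mu$ is supported in $[0,R]$, the triangle inequality gives $(\mathrm H_s)$ for $s\ge2R$.

The theorem concerns limiting histograms. It does not control an individual extreme singular value, and so does not by itself give a Polyak–Łojasiewicz constant.

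## 6 Practical implications

By Proposition 4.3, a square branch whose singular values are bounded away from zero is never outward. This includes square orthogonal leaky-ReLU branches of any depth. Informally:

> ***a skip connection can raise the spectrum of a square branch at every variance only if that branch is ill-conditioned.***

We now apply the criterion to specific architectures.

### 6.1 Orthogonal ReLU branches

Let $\phi$ be the ReLU and consider
$$
g(x)=W_{r+1}\phi(W_r\cdots\phi(W_1x)),
$$
with all hidden widths equal to $m\ge p\ge n$. The weights are independent and Haar distributed: $W_1$ has orthonormal columns, $W_{r+1}$ has orthonormal rows, and the others are orthogonal. By $r=0$ we mean the linear branch $W_2W_1$ of hidden width $m$.

**Theorem 6.1.** *Let $n/m\to a>0$ and $p/m\to b$. The limit law of $Jg(x)$ is outward if and only if*
$$
a+b\le1+\frac r2 .
$$

For blocks with $n=p$, the thresholds are as follows.

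| ReLU layers in the branch | The hypothesis holds at every gain |
|---|---|
| $0$ | exactly when $\lim m/n\ge2$ |
| $1$ | exactly when $\lim m/n\ge4/3$ |
| $2$ or more | for all $m\ge n$ |

Failure does not require an unusually large gain.

**Proposition 6.2.** *For $m=n=p$, the block $x\mapsto x+\gamma W_2\phi(W_1x)$ violates the hypothesis for every $\gamma>2/\sqrt3$. This includes the variance-preserving gain $\gamma=\sqrt2$.*

### 6.2 Arbitrary branches

The next result places no restriction on the activations or on the depth of the branch.

**Corollary 6.3.** *The branch Jacobian has an outward limit law in each of the following cases.*

1. *It equals $WB$, where $(B^TB)^{1/2}$ has a limit law and $W$ is an independent $n\times m$ matrix with independent $N(0,1/m)$ entries.*
2. *It equals $WB$ with $B$ as above, where $W$ is independent and Haar with orthonormal rows, and $m\ge n+p$.*
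3. *The branch is the sum of two independent copies of an invariant branch that has a limit law.*

The width condition in (2) is sharp, by the case $r=0$ of Theorem 6.1.

### 6.3 Batch normalisation and depth

On a batch of $N$ inputs, sample-wise layers have block-diagonal Jacobians, so the ordering passes to the batch histogram. Batch normalisation introduces an error of order $1/N$.

**Corollary 6.4.** *Let $n=p$ and fix $N$. Suppose the branch consists of sample-wise layers and batch normalisation layers, with $q$ normalised channels in total. Suppose that, with the batch statistics frozen, its Jacobian at each sample is as in Corollary 6.3(1) or (2). Let $f:[0,\infty)\to[0,1]$ be continuous and nondecreasing. Then the batch Jacobian $J$ satisfies*
$$
\frac1{nN}\sum_kf\big(\sigma_k(I+J)\big)\ge\frac1{nN}\sum_kf\big(\sigma_k(J)\big)-\frac{4q}{nN}-o_{\mathbb P}(1),
$$
*where $\sigma_k$ denotes the $k$th singular value.*

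The ordering also survives composition.

**Corollary 6.5.** *Compose a fixed number of square blocks $x\mapsto s_lx+g_l(x)$. Suppose the $g_l$ are independent bias-free ReLU branches with dense first and last layers, Gaussian or Haar weights, and outward limit laws. Then the limit law $\rho$ of the input–output Jacobian is nondecreasing in each $s_l\ge0$.*

This gives the training-speed half of the hypothesis in a simple model. Put a linear layer in front of the blocks, and train only that layer by linearised gradient flow on the square cost, with orthonormal inputs. The tangent kernel is $\bigoplus_iJ_iJ_i^T$, where $J_i$ is the Jacobian of the blocks at sample $i$. For an independent isotropic initial residual, the expected fraction of the loss remaining at time $t$ tends to $\int e^{-2tx^2}d\rho(x)$. At every $t$, this is nonincreasing in each skip strength.

## 7 Discussion

Three questions remain open here. First, we do not know the exact finite-width criterion. A natural candidate for a sufficient condition is that the bi-invariant matrix density be nonincreasing in each singular value. Second, for a branch that is not outward, we have not determined the intermediate gains at which the hypothesis holds. Third, the experiments of [18] use convolutions and uniformly distributed weights, which are not rotation invariant. Our results do not cover those networks as they stand.

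## 8 Conclusion

We characterised the wide invariant branches whose Jacobian spectrum is raised by a skip connection at every weight variance. The criterion holds for branches ending in a Gaussian layer or a sufficiently wide orthogonal layer, and for any doubled branch. It fails for well-conditioned square branches, and it yields an exact width threshold for orthogonal ReLU branches.

## A Examples of outward laws

**Example A.1 (Gaussian matrices).** For an $n\times p$ matrix with independent $N(0,1/p)$ entries, the Marchenko–Pastur equation reads $\lambda\psi=T(\psi)$. Hence $D=\psi$, which is Stieltjes, and the limit law is outward.

**Example A.2 (Nonincreasing densities).** For the uniform law on $[0,R]$,
$$
1-\psi(-z^2)=z\cdot\frac1{2R}\log\frac{z+R}{z-R}.
$$
When $z$ is in the first quadrant, the logarithm is in the fourth, so the product has nonnegative real part. Thus $\operatorname{Re}\psi\le1\le h$. By mixing, every law with a nonincreasing density is outward.

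**Example A.3 (An increasing density).** Taking $c=1$ and $\tau=\delta_1$ in (1) gives $1-\psi=\sqrt{\lambda/(1+\lambda)}$. The corresponding law has density $2/(\pi\sqrt{1-x^2})$ on $[0,1]$. It is outward, although its symmetrisation is U-shaped.

## B Proofs

Throughout, $\arg$ and square roots take their principal values.

**Proof of Proposition 4.2.** The law $\mu=\delta_0$ corresponds to $\tau=\delta_0$, so assume $\mu\neq\delta_0$ and write $\psi=\psi_\mu$. One has
$$
\operatorname{Im}T(\psi)=-2c\,(\operatorname{Im}\psi)(h-\operatorname{Re}\psi).
$$
Since $\operatorname{Im}\psi<0$ on $\mathbb H$ and $\psi\le1\le h$ on $(0,\infty)$, outwardness is equivalent to $\operatorname{Im}T(\psi)\ge0$ on $\mathbb H$.

If $D_\mu$ is Stieltjes with measure $\tau$, then $T(\psi)=\int\lambda(\lambda+u)^{-1}d\tau$, which has this property.

Conversely, if the property holds, (S1) gives $1-T(\psi)=\int(\lambda+u)^{-1}d\kappa(u)$ with $\kappa\ge0$. The left side is at most $1$ on $(0,\infty)$, so $\int u^{-1}d\kappa\le1$. Therefore
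$$
D_\mu(\lambda)=\frac{1-\int u^{-1}d\kappa}{\lambda}+\int\frac{d\kappa(u)}{u(\lambda+u)}
$$
is Stieltjes. Its measure $\tau$ is a law, because $D_\mu$ is analytic at infinity and $\lambda D_\mu\to1$. Solving $T(\psi)=\lambda D_\mu$ with $\psi(\infty)=0$ gives (1).

Finally, let $\tau$ be any law and define $\psi$ by (1). The radicand avoids $(-\infty,0]$ on $\mathbb S$ and has nonnegative imaginary part on $\mathbb H$. Also $\psi$ is analytic at infinity and vanishes there. By (S1), $\psi=\int(\lambda+u)^{-1}d\kappa'$ for a compactly supported $\kappa'\ge0$.

On $(0,\infty)$ the radicand is at least $(1-c)^2$, so $\psi\le1$ and $\int u^{-1}d\kappa'\le1$. Give $x^2$ the distribution $u^{-1}d\kappa'(u)$, with the missing mass placed at $0$. This defines a law $\mu$ with $\psi_\mu=\psi$, and $D_\mu$ is the transform of $\tau$. ∎

**Proof of Proposition 4.3.** Let $x_0>0$ and $\lambda=-x_0^2+\varepsilon(1+i)$. Dominated convergence gives $\varepsilon(1+i)\psi_\mu(\lambda)\to x_0^2\mu\{x_0\}$ as $\varepsilon\downarrow0$. An atom at $x_0$ would therefore make $\operatorname{Re}\psi_\mu$ unbounded above.

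If $c=1$, then for $\eta>0$,
$$
\sqrt{D_\mu(\eta^2)}=\int\frac{\eta}{\eta^2+x^2}\,d\mu(x).
$$
The integrand is at most $1/(2x)$. If $\int x^{-1}d\mu<\infty$, the integral tends to $0$ as $\eta\downarrow0$. This is impossible for a nonzero Stieltjes function, which is positive and decreasing on $(0,\infty)$. ∎

**Proof of Lemma 4.4.** Let $G_\mu$ be the $\mathbb C^2$-valued Cauchy transform of the Hermitisation associated with $\mu$. For $z=(z_1,z_2)\in\mathbb H^2$ one has $-z_1z_2\in\mathbb S$, and block inversion gives
$$
G_\mu(z)=\left(\frac{1-\psi_\mu(-z_1z_2)}{z_1},\ \frac{1-c\,\psi_\mu(-z_1z_2)}{z_2}\right). \tag{3}
$$
The subordination theorem of [5] applies to the two free Hermitisations of Theorem 2.2. It gives analytic maps $\omega,\tilde\omega:\mathbb H^2\to\mathbb H^2$ such that, coordinatewise,
$$
\operatorname{Im}\omega,\ \operatorname{Im}\tilde\omega\ge\operatorname{Im}z,\qquad
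G_\rho(z)=G_\mu(\omega)=G_\nu(\tilde\omega),\qquad
\omega+\tilde\omega=z+G_\rho(z)^{-1}.
$$
Take $z_1=z_2=i\sqrt\lambda$, and set $\Omega=-\omega_1\omega_2$ and $\widetilde\Omega=-\tilde\omega_1\tilde\omega_2$.

The product of the two coordinates of (3) is $-D_\mu(-z_1z_2)$, which gives the first part of (2). Multiplying the first coordinate of the identity for $\omega+\tilde\omega$ by the first coordinate of $G_\rho$ gives the second part.

For the asymptotics, put $w=\psi_\nu(\widetilde\Omega)$ and $\eta=\operatorname{Re}\sqrt\lambda$. The same identities give
$$
\omega_1-z_1=\frac{\tilde\omega_1w}{1-w},\qquad \omega_2-z_2=\frac{c\,\tilde\omega_2w}{1-cw}.
$$
Now $\tilde\omega_1w=\int x^2(x^2/\tilde\omega_1-\tilde\omega_2)^{-1}d\nu$, and the denominator has imaginary part at most $-\eta$. The same holds with the indices exchanged. Hence $|\tilde\omega_jw|\le m_2(\nu)/\eta$ and $|w|\le m_2(\nu)/\eta^2$.

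For $\operatorname{Re}\lambda\ge0$ it follows that $\omega_j=i\sqrt\lambda+O(|\lambda|^{-1/2})$, so $\Omega=\lambda+O(1)$. The argument for $\widetilde\Omega$ is symmetric. ∎

**Proof of Lemma 4.5.** Suppose $\widetilde\Omega(\lambda)$ is real, and hence positive. By (2),
$$
D_\mu(\Omega(\lambda))=D_\rho(\lambda)=D_\nu(\widetilde\Omega(\lambda))>0.
$$
By Proposition 4.2, $D_\mu$ is a nonzero Stieltjes function, so it is real only at real points. Thus $\Omega(\lambda)$ is real. The second part of (2) shows that $\psi_\rho(\lambda)$ is real, and so $\lambda=T(\psi_\rho(\lambda))/D_\rho(\lambda)$ is real.

Consequently $\operatorname{Im}\widetilde\Omega$ has no zero on $\mathbb H$ or on $-\mathbb H$. By the asymptotics in Lemma 4.4, it is positive on the first and negative on the second. By continuity it vanishes on $(0,\infty)$. ∎

The proofs of Theorems 4.6 and 6.1 share two observations.

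- **(O1)** If $\rho$ is not outward, then $\operatorname{Re}\psi_\rho(\lambda)=h$ for some $\lambda\in\mathbb H$. Indeed, by conjugation symmetry a violation occurs in the connected set $\mathbb H$, and $\psi_\rho$ vanishes at infinity.
- **(O2)** If $u,v$ are real, $\operatorname{Im}y<0$ and $\operatorname{Re}y=(u+v)/2$, then $\arg(u-y)+\arg(v-y)=\pi$.

**Proof of Theorem 4.6.** (1) By Lemma 4.5 and (S1), $D_\rho=D_\nu\circ\widetilde\Omega$ is Stieltjes. Apply Proposition 4.2.

(2) Assume $\mu\ne\delta_0$ and let $\rho=\mu\boxplus_c\mu$. Since $D_\mu$ is injective near infinity, (2) and analytic continuation give $\Omega=\widetilde\Omega$. With $w=\psi_\mu(\Omega)$, the identities (2) become
$$
\psi_\rho(\lambda)=2w,\qquad \lambda T(w)=\Omega\,T(2w).
$$
For $\lambda\in\mathbb H$ we have $\operatorname{Im}w<0$, and hence $\Omega\in\mathbb H$. Taking arguments,
$$
\arg\lambda+\arg(1-w)+\arg(c^{-1}-w)=\arg\Omega+\arg(1-2w)+\arg(c^{-1}-2w). \tag{4}
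$$
No multiple of $2\pi$ appears, since both sides are continuous on $\mathbb H$ and agree as $\lambda\to i\infty$.

Let $v=\int(\Omega+x^2)^{-1}d\mu=(1-w)/\Omega$. By Cauchy–Schwarz, $w/v=1/v-\Omega$ has nonnegative imaginary part. Both $w$ and $v$ lie in the lower half-plane, so $\arg w\ge\arg v$. That is,
$$
\arg\Omega\ge\arg(1-w)+\arg\bar w. \tag{5}
$$

If $\rho$ is not outward, (O1) gives $\lambda\in\mathbb H$ with $\operatorname{Re}2w=h=(1+c^{-1})/2$. By (O2), the last two terms of (4) sum to $\pi$. The numbers $\bar w$ and $c^{-1}-w$ have the same positive imaginary part, and their real parts satisfy $h/2\le c^{-1}-h/2$. Thus $\arg\bar w\ge\arg(c^{-1}-w)$. Together with (4) and (5), this gives $\arg\lambda\ge\pi$, a contradiction. ∎

**Proof of Proposition 4.7.** If either limit law is $\delta_0$, so is that of the product. Otherwise, pad $A$ with zero rows to make it square. This multiplies the functions $\psi$ of both $A$ and $AB$ by $c$. Since $A$ is distributed as $AO$, Theorem 2.3 shows that the range of $\psi$ for $AB$ is contained in that for $A$. Definition 4.1 depends only on this range. ∎

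The main theorem needs a variation formula. For any law $\rho$, the functions $\psi_\rho$ and $D_\rho=\lambda^{-1}+O(\lambda^{-2})$ are analytic at infinity. There is therefore a unique function $C_\rho$, analytic near $0$, with
$$
\psi_\rho=C_\rho\circ D_\rho,\qquad C_\rho(d)=m_2(\rho)\,d+O(d^2).
$$
Up to signs this is the rectangular $R$-transform of [7]. By (2),
$$
C_{\mu\boxplus_c\nu}=C_\mu+C_\nu. \tag{6}
$$
In particular, second moments add.

**Lemma B.1.** *Let $(\rho_t)_{0\le t\le1}$ be laws for which $C_t(d)=C_{\rho_t}(d)$ is jointly analytic near $[0,1]\times\{0\}$. Then, for all sufficiently large $|\lambda|$,*
$$
\partial_tL_{\rho_t}(\lambda)=\int_0^{D_{\rho_t}(\lambda)}\frac{\partial_tC_t(u)}u\,du. \tag{7}
$$

*Proof.* Write $D=D_{\rho_t}(\lambda)$, $\psi=C_t(D)$ and $\dot C=(\partial_tC_t)(D)$. The equation $\lambda D=T(C_t(D))$ and the implicit function theorem show that $D$ and $\psi$ are jointly analytic in $(t,1/\lambda)$.

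Put $\Delta=\lambda-T'(\psi)C_t'(D)$. Differentiating the equation gives $\Delta\,\partial_\lambda D=-D$ and $\Delta\,\partial_tD=T'(\psi)\dot C$. Hence
$$
\partial_t\psi=\dot C+C_t'(D)\,\partial_tD=\frac{\lambda\dot C}{\Delta}=-\lambda\,\dot C\,\frac{\partial_\lambda D}{D}.
$$
Since $\partial_\lambda L_{\rho_t}=-\psi/\lambda$, the two sides of (7) have the same derivative in $\lambda$. Both vanish at infinity. ∎

**Proof of Theorem 5.1.** *(1)⇒(2).* Put $\nu_t=(1-t)\nu_0+t\nu_1$ and $\rho_t=\mu\boxplus_c\nu_t$. Let $\widetilde\Omega_t$ be the map of Lemma 4.4 attached to $\nu_t$.

Since $\psi_{\nu_t}$ is affine in $t$, the implicit function theorem shows that $(\nu_t)$ satisfies the hypothesis of Lemma B.1. By (6), so does $(\rho_t)$, with the same function $\partial_tC_t$. Moreover $D_{\rho_t}(\lambda)=D_{\nu_t}(\widetilde\Omega_t(\lambda))$. Applying (7) to both families gives, for all large $\lambda>0$,
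$$
\partial_tL_{\rho_t}(\lambda)=f_t(\lambda),\qquad f_t=(L_{\nu_1}-L_{\nu_0})\circ\widetilde\Omega_t .
$$

By Lemma 2.1, $L_{\nu_1}-L_{\nu_0}$ is Stieltjes of mass $M=m_2(\nu_1)-m_2(\nu_0)$. By Lemmas 4.4 and 4.5, each $f_t$ satisfies the hypotheses of (S1) with the same $M$.

For large $\lambda>0$, the Riemann sums of $\int_0^1f_t(\lambda)\,dt$ converge to $L_{\rho_1}(\lambda)-L_{\rho_0}(\lambda)$, and each sum is Stieltjes of mass $M$. By (S3) and analytic continuation, $L_{\rho_1}-L_{\rho_0}$ is Stieltjes. Lemma 2.1 gives $\rho_0\preceq\rho_1$.

*(2)⇒(3)⇒(4).* Take $\nu_0=\delta_0$ and $\nu_1=\delta_s$.

*(4)⇒(1).* Let $\rho_t=\mu\boxplus_c\delta_{\sqrt t}$. By scaling and (6), $C_{\rho_t}(d)=C_\mu(d)+C_{\delta_1}(td)$. Its derivative in $t$ at $0$ is $d$, so Lemma B.1 gives
$$
\lim_{t\downarrow0}\frac{L_{\rho_t}(\lambda)-L_\mu(\lambda)}t=D_\mu(\lambda)
$$
for large $\lambda>0$. Along the sequence $t=s^2$ supplied by (4), the quotients are Stieltjes of mass $1$, by Lemma 2.1. Hence $D_\mu$ is Stieltjes by (S3), and $\mu$ is outward by Proposition 4.2. ∎

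For ReLU networks we use the following symmetry (cf. [15]).

**Lemma B.2.** *Consider a bias-free ReLU branch $W_{r+1}\phi(W_r\cdots\phi(W_1x))$ with independent Gaussian or Haar weights, at an input $x\ne0$. Outside an event of exponentially small probability, its Jacobian is distributed as $W_{r+1}P_rW_r\cdots P_1W_1$. Here the $P_j$ are diagonal with independent fair $\{0,1\}$ entries, independent of the weights.*

*Proof.* Let $E_1,\dots,E_r$ be independent uniform diagonal sign matrices, and let $E_0$ and $E_{r+1}$ be identities. Replace each $W_j$ by $E_jW_jE_{j-1}$. This preserves the joint distribution of the weights. The signs cancel in the Jacobian, apart from their effect on the activation masks.

Condition on the original weights and on $E_1,\dots,E_{j-1}$. The $j$th preactivation is $E_j$ times a fixed vector, whose coordinates are almost surely nonzero unless an earlier layer is wholly inactive. Its signs are therefore independent and fair. A wholly inactive layer has exponentially small probability. ∎

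**Proof of Theorem 6.1.** Pad the Jacobian to size $m\times m$. By Lemma B.2, it is a product of $r+2$ coordinate projections separated by independent Haar matrices. Their relative ranks tend to $a,\frac12,\dots,\frac12,b$.

A projection of relative rank $\theta$ has $y\psi^{-1}(y)=\theta-y$. Theorem 2.3 therefore gives a limit law $\mu$ for which $y=a\psi_\mu(\lambda)$ satisfies
$$
\lambda\,y\,(1-y)^{r+1}=(a-y)(b-y)(\tfrac12-y)^r. \tag{8}
$$
This holds for large $\lambda$, and hence on $\mathbb S$. Since $c=a/b$, outwardness means $\operatorname{Re}y\le k$, where $k=(a+b)/2$.

*Sufficiency.* Assume $2k\le1+r/2$, and suppose that $\mu$ is not outward. By (O1), $y=k-i\eta$ for some $\lambda\in\mathbb H$ and $\eta>0$. As in (4), continuity and the limit $\lambda\to i\infty$ allow us to take arguments in (8):
$$
\arg\lambda+\arg y+(r+1)\arg(1-y)=\arg(a-y)+\arg(b-y)+r\arg(\tfrac12-y).
$$
Put $\Theta(u)=\arctan(u/\eta)$ and $e=1-k\ge0$. Using (O2) and $\arg(u+i\eta)=\pi/2-\Theta(u)$, we obtain
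$$
\arg\lambda=\pi-\Theta(k)+\Theta(e)+r\big[\Theta(e)-\Theta(e-\tfrac12)\big].
$$
The derivative $\Theta'$ is even and decreasing on $[0,\infty)$. Therefore
$$
r\big[\Theta(e)-\Theta(e-\tfrac12)\big]\ge r\big[\Theta(e+\tfrac12)-\Theta(e)\big]\ge\Theta(e+\tfrac r2)-\Theta(e).
$$
Our assumption says that $e+r/2\ge k$. Thus $\arg\lambda\ge\pi$, a contradiction.

*Necessity.* The Jacobian is a contraction. It preserves the length of any input that is left unchanged by each mask and by the final projection. These requirements impose $(r/2+o_{\mathbb P}(1))m+(m-n)$ linear conditions on $\mathbb R^p$. If $a+b>1+r/2$, a positive proportion of the singular values therefore equal $1$. Then $\mu$ has an atom at $1$, and Proposition 4.3 applies. ∎

**Proof of Proposition 6.2.** The branch has limit law $\frac12(\delta_0+\delta_\gamma)$. Conjugating the block Jacobian by $W_1$ gives $J=I+\gamma OP$, where $P$ is the mask and $O=W_1W_2$ is Haar and independent of $P$.

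Split the coordinates into active and inactive ones. Let $K$ and $K'$ be the corresponding row blocks of the active columns of $O$, so that $K^TK+K'^TK'=I$. Then
$$
J^TJ-\gamma^2I=\begin{pmatrix}I+\gamma(K+K^T)&\gamma K'^T\\ \gamma K'&(1-\gamma^2)I\end{pmatrix}.
$$
The lower block is negative definite. With $\beta=\gamma-1/\gamma$, its Schur complement is
$$
\frac{\gamma^2}{\gamma^2-1}\Big(\gamma^2I-(\beta I-K)^T(\beta I-K)\Big). \tag{9}
$$

The matrix $K+K^T$ is a compression of $O+O^T$ to half the dimension. By the free compression formula [20, Lecture 14], its limiting eigenvalue distribution is the free sum of two arcsine laws on $[-2,2]$, scaled by $\frac12$. This is a Kesten–McKay law with support $[-\sqrt3,\sqrt3]$.

Choose $\theta$ with $1/\gamma<\theta<\sqrt3/2$. With probability tending to one, there is a subspace of positive relative dimension on which $v^TKv\le-\theta|v|^2$. There $|(\beta I-K)v|\ge(\beta+\theta)|v|$, and $\beta+\theta>\gamma$. So (9) is uniformly negative on that subspace.

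The congruence producing the Schur complement is bounded independently of $n$, as is its inverse. Hence there are $\delta,\varepsilon>0$ such that $J^TJ-\gamma^2I$ has at least $(\frac12+\delta)n$ eigenvalues at most $-\varepsilon$. The limit law of $J$ thus gives mass more than $\frac12$ to $[0,\sqrt{\gamma^2-\varepsilon}]$, while that of the branch gives exactly $\frac12$. ∎

**Proof of Corollary 6.3.** Write $|B|=(B^TB)^{1/2}$.

In case (1), $WB$ is distributed as $G|B|$, where $G$ is an independent $n\times p$ Gaussian matrix. Apply Example A.1 and Proposition 4.7.

In case (2), write $B=Q|B|$ with $Q^TQ=I_p$. Given $B$, the matrix $WQ$ is distributed as an $n\times p$ corner of an $m\times m$ Haar matrix. Its limit law is outward by Theorem 6.1 with $r=0$. Apply Proposition 4.7.

Case (3) follows from Theorems 2.2 and 4.6(2). ∎

**Proof of Corollary 6.4.** The samples interact only through $2q$ scalar means and variances. By the chain rule, freezing these changes $J$ by rank at most $2q$. This changes each of the two averages by at most $2q/(nN)$.

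The frozen Jacobian is block diagonal. Each of its $N$ blocks is left-invariant and has an outward limit law, by Corollary 6.3. Apply Theorems 2.2 and 5.1 to each block and average. ∎

**Proof of Corollary 6.5.** By Lemma B.2, the distribution of each branch Jacobian does not depend on its nonzero input, outside an exponentially unlikely event. We may therefore take the block Jacobians to be $s_lI+A_l$ with independent bi-invariant $A_l$. Each block Jacobian is invariant under orthogonal conjugation, so Theorem 2.3 applies inductively to their product.

The limit law of $XOY$ in that theorem is nondecreasing in both factor laws. To see this, realise $X$ and $Y$ as diagonal matrices of quantiles. The eigenvalues of $YO^TX^2OY$ increase with $X^2$, and the argument for $Y$ is symmetric. By Theorem 5.1, the limit law of the $l$th factor is nondecreasing in $s_l$, which completes the induction. ∎
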